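\documentclass[journal,10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Xst}{X_{\mathrm{st}}}
\newcommand{\Qq}{\widehat{\mathcal{Q}}^{\triangledown}}
\newcommand{\Ql}{\widehat{\mathcal{Q}}^{l}}
\newcommand{\Bl}{\widehat{\mathcal{B}}^{l}}

\begin{document}
\title{Trading Sensor Symbols for Memory: One Designed Threshold Sensor Suffices for Continuous-Time Plants That Cannot Be Stalled}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quotient based abstractions (QBA) gain accuracy from more sensor symbols, while strongest asynchronous $l$-complete approximations (SA$l$CA) gain it from longer memory. We determine when memory can replace symbols. The plant is a bounded, continuous, convex differential inclusion with a compact operating region. The static sensor may be designed, and switching and sampling may be arbitrarily fast. Call a state a stall point if the disturbance can keep it at rest under every input. The least number of symbols that allows localization to every accuracy is the maximum of two and the number of stall points. Without stall points, the sign of one polynomial locates the state in any open cover with $N$ sets from $O(\log N)$ samples, against all disturbances. Consequently, every QBA with $N$ closed cells is matched, after inserting short probing phases, by an SA$l$CA with binary output and $l=O(\log N)$. If there is also no disturbance, $\log_2N+\log_2\log_2N+O(1)$ samples suffice. For Lipschitz plants of this kind, such sensors confine the state at the same infimal average bit rate as encoders with unlimited memory.
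\end{abstract}

\section{Introduction}

A digital controller sees a physical process through finitely many symbols. It can learn more about the state either by distinguishing more symbols or by remembering more of them. Each option underlies one of the two classical methods for building finite abstractions of continuous dynamics. This paper asks how far the second option can replace the first.

In the first setting the whole state is measured. The designer partitions the state space and uses the cells as states and outputs of a \emph{quotient based abstraction} (QBA) \cite{Tabuada,RWR}. Sufficiently fine abstractions of this kind lose only an arbitrarily small robustness margin \cite{Liu}. However, accuracy $\varepsilon$ in dimension $n$ calls for a sensor with about $\varepsilon^{-n}$ symbols.

In the second setting the sensor has few symbols, possibly just two. The \emph{strongest asynchronous $l$-complete approximation} (SA$l$CA) \cite{MR,SR} takes the last $l$ input and output symbols as its state and is refined by increasing $l$. Schmuck, Tabuada and Raisch \cite{STR} compared both constructions over a common output alphabet. They stressed that controllers derived from QBA rely on state information which a symbolic sensor need not supply, and left the comparison for control open. Later work gave local refinement schemes \cite{YMR} and output feedback abstractions for a given sensor \cite{MOS}. These results do not say how many symbols a sensor must have before memory can make up for the missing measurements.

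Several other lines of work bear on this question. The state of a linear system can be recovered from quantized or binary outputs with suitable inputs \cite{Delchamps,WXY}. A generic real-valued output observes an undisturbed nonlinear system \cite{Aeyels}. Krieger's theorem \cite{Krieger} recodes a subshift over a smaller alphabet, subject to conditions on entropy and periodic points. The data-rate theorems for nonlinear plants \cite{NEMM,CK} allow encoders with a clock or a memory, and nearly memoryless, time-varying encoders were used for scalar linear plants in \cite{SM}. We are not aware of an earlier result that reduces arbitrary sensing of a disturbed nonlinear plant to one time-invariant, memoryless bit.

We prove such a result for continuous-time plants. We assume that the sensor map may be designed, as the partition is in QBA, and that fast switching and sampling are available. The only obstruction is then the set of \emph{stall points}, at which the disturbance can cancel the motion under every input. Sec.~\ref{sec:sensor} shows that, in their absence, one threshold sensor replaces any robust $N$-symbol sensor with logarithmically many samples. It also gives the exact number of symbols needed in general. For plants without stall points, Sec.~\ref{sec:compare} derives that a binary SA$l$CA can match every QBA with closed cells. For those that are also undisturbed and Lipschitz, it derives a data-rate theorem for threshold sensors.

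Reading a position from a striped track is the principle of absolute position encoders \cite{Petriu}, and we borrow it. The difficulty is that the controller does not know which input moves the state across the stripes. Under a wrong input, the disturbance can forge any reading. Our main tool is a nested probing signal that exposes such forgeries.

\section{Preliminaries}\label{sec:prelim}

We fix notation in Sec.~\ref{sec:notation}, describe the plant in Sec.~\ref{sec:plant}, and formalize the acquisition of state information in Sec.~\ref{sec:experiments}.

\subsection{Notation}\label{sec:notation}

The Euclidean norm is $|\cdot|$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. For a set, $|\cdot|$ is its cardinality. Sums of sets are taken elementwise. An \emph{open cover} of $X\subset\Rb^n$ is a family $A_1,\dots,A_N$ of open subsets of $\Rb^n$, with $N\ge2$, whose union contains $X$. Input signals are piecewise constant, with finitely many switches in bounded time.

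\subsection{Modelling the Plant}\label{sec:plant}

\begin{definition}
A \emph{plant} is a differential inclusion
\begin{equation}\label{eq:plant}
\dot x\in F(x,u),\qquad x\in\Rb^n,\quad u\in U,
\end{equation}
where $U$ is finite and each $F(\cdot,u)$ is bounded and Hausdorff continuous, with nonempty, compact, convex values. It is \emph{undisturbed} if all values are singletons. A state $x$ is a \emph{stall point} if $0\in F(x,u)$ for all $u\in U$.
\end{definition}

Solutions of \eqref{eq:plant} exist for all time from every state, and a uniform limit of solutions under the same input is a solution \cite{AC}. Boundedness can be arranged by changing $F$ outside the region of interest. In an undisturbed plant, the stall points are the common equilibria of all vector fields. The following setup is used throughout.

\smallskip
\textit{A plant \eqref{eq:plant} and an infinite compact set $X\subset\Rb^n$ are given, and $\Xst$ is the set of stall points in $X$. Time is scaled so that all velocities have norm at most one.}

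\subsection{Sensors and Experiments}\label{sec:experiments}

\begin{definition}
A \emph{sensor} is a map $h:\Rb^n\to Y$ into a finite set of symbols. It is a \emph{threshold sensor} if $Y=\{0,1\}$ and there is a polynomial $g$ such that $h(x)=1$ iff $g(x)>0$.
\end{definition}

Thus a sensor has no clock, no memory and no access to the input. The controller acts in \emph{steps}. In each step it reads $y=h(x)$ and then applies some $u\in U$ for a dwell time of its choice.

\begin{definition}\label{def:experiment}
An \emph{experiment} of length $\nu$ and duration $\theta$ performs at most $\nu$ steps with total dwell time $\theta$ and returns a label in $\{0,\dots,N\}$. Its choices and its label depend only on the symbols it has read. Given an open cover $A_1,\dots,A_N$ of $X$, a label $i\ge1$ is \emph{correct} for a solution if the solution lies in $A_i$ during the whole experiment. The experiment
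\begin{compactenum}[(i)]
\item \emph{resolves} the cover if it returns a correct label for every solution starting in $X$, and
\item is \emph{sound} if it returns $0$ or a correct label for every solution starting anywhere in $\Rb^n$.
\end{compactenum}
\end{definition}

A resolving experiment has no prior knowledge of the state beyond $x(0)\in X$. It does the work of an $N$-symbol sensor whose answer may be ambiguous where cells overlap.

\section{Resolving Covers with Few Symbols}\label{sec:sensor}

\subsection{Plants without Stall Points}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Xst=\emptyset$. There is a constant $C$, depending only on the plant and on $X$, with the following properties for every open cover $A_1,\dots,A_N$ of $X$ and every sufficiently small $\theta>0$.
\begin{compactenum}[(i)]
\item There are a threshold sensor and a sound resolving experiment of duration $\theta$, with all dwell times equal, whose length satisfies
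\begin{equation}\label{eq:len1}
\nu\le C\log_2N.
\end{equation}
\item If the plant is undisturbed, the same holds, with unequal dwell times, for
\begin{equation}\label{eq:len2}
\nu\le\log_2N+\log_2\log_2N+C.
\end{equation}
\end{compactenum}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The constant does not depend on the shapes of the sets $A_i$. An experiment of length $\nu$ with a binary sensor returns at most $2^\nu$ different labels. Hence $\nu\ge\log_2N$ whenever the cover has no proper subcover. So \eqref{eq:len1} has the optimal order and \eqref{eq:len2} has the optimal leading term.

Intuitively, the sensor is zero except near a family of separated \emph{zones}. Each zone carries a bar code of its label. The bars lie across a direction in which one particular input forces progress. A first probing signal takes every solution from $X$ into a zone at one of boundedly many instants. At each of these instants a second, much faster signal finds out which input belongs to the nearby zone, if there is one. The controller applies this input and looks for a long bar, which certifies that the code will not be cut off at the edge of the zone. Only then does it read the label.

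\begin{remark}\label{rem:noise}
The proof specifies only a compact set on which $h=1$ and a larger open set outside of which $h=0$. The readings in between are irrelevant. The polynomial satisfies $g\ge1/2$ on the first set and $g\le-1/2$ outside the second, so errors smaller than $1/2$ in measuring $g$ do no harm.
\end{remark}

\begin{remark}
Suppose that $0\notin\operatorname{conv}\bigcup_uF(x,u)$ on $X$, as for a vehicle with positive forward speed. Then Thm.~\ref{thm:main}(i) applies to the single-input plant with this convex hull as its right-hand side. The resulting sensor can be read under arbitrary inputs, without probing.
\end{remark}

\subsection{The Least Number of Symbols}

Memory cannot separate two stall points with the same output, since both may produce a constant record. It turns out that there is no other obstruction.

\begin{theorem}\label{thm:symbols}
For an integer $k\ge1$, the following are equivalent.
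\begin{compactenum}[(i)]
\item For every open cover of $X$ there are a sensor with at most $k$ symbols and a resolving experiment.
\item $k\ge\max\{2,|\Xst|\}$.
\end{compactenum}
If these hold, the duration of the experiment can be chosen arbitrarily small.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:symbols}.
\end{proof}

In particular, one finite alphabet serves all accuracies iff $\Xst$ is finite. Thm.~\ref{thm:symbols} makes no claim about the length of the experiment.

The failure is severe when $\Xst$ contains a ball. All stall points with the same symbol must lie in one set of the cover. A cover by sets of diameter $\varepsilon$ therefore needs at least a constant times $\varepsilon^{-n}$ symbols, the same order as a sensor used without memory.

\subsection{Example}\label{sec:example}

Let $e=(1,0)$, $X=[-2,2]^2$ and $\rho>0$. In a neighborhood of $X$, and up to the scaling of time, let
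\begin{equation}\label{eq:example}
\dot x\in-x+u+B(0,\rho),\qquad u\in\{e,-e\}.
\end{equation}
Under the input $u$, the disturbance can move the state in every direction in the interior of $B(u,\rho)$. If a binary sensor is not constant there, the disturbance can stay near an edge of the sensor pattern and produce any string of bits. Hence each input has a region in which its readings cannot be trusted.

We have $\Xst=X\cap B(e,\rho)\cap B(-e,\rho)$, which gives three cases.
\begin{compactenum}[({A}1)]
\item For $\rho<1$ there is no stall point. One threshold sensor and $O(\log(1/\varepsilon))$ samples locate the state within $\varepsilon$.
\item For $\rho=1$ the origin is the only stall point, and two symbols still suffice.
\item For $\rho>1$ the stall points fill a disk, and the number of symbols must grow like $\varepsilon^{-2}$.
\end{compactenum}

\section{Comparison between Binary SA$l$CA and QBA}\label{sec:compare}

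\subsection{The Two Abstractions}

Fix a compact set $X_0\subseteq X$ of initial states and a control period $T>0$. We use closed cells in the quotient, so that transitions through cell boundaries are counted.

\begin{definition}\label{def:qba}
Let $P_1,\dots,P_N$, $N\ge2$, be compact sets with union $X$, and let $P_0$ be the closure of $\Rb^n\setminus X$. The \emph{quotient machine} $\Qq$ has the states $0,\dots,N$. State $i$ is initial if $P_i\cap X_0\ne\emptyset$. The triple $(i,u,j)$ is a transition if some solution under the constant input $u$ has $x(0)\in P_i$ and $x(T)\in P_j$. A \emph{run} is a sequence $i_0u_0i_1u_1\dots$ that starts in an initial state and follows transitions.
\end{definition}

For the SA$l$CA, the input symbol of a step consists of the input value and the dwell time. As in \cite{STR}, signals take the value $\diamond$ at negative times.

\begin{definition}\label{def:salca}
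Let $h$ be a sensor and let $V\subset U\times(0,\infty)$ be finite. Let $\mathcal B$ be the set of signals over $W=V\times Y$ generated by sequences of steps from $X_0$. A \emph{domino} is a string of $l+1$ consecutive symbols of a signal in $\mathcal B$. The behavior $\Bl\supseteq\mathcal B$ of the SA$l$CA consists of all signals in which every $l+1$ consecutive symbols form a domino. Its standard realization $\Ql$ has the last $l$ symbols as its state.
\end{definition}

Given an experiment, a signal \emph{follows the protocol} if it alternates between complete records of the experiment and single steps with dwell time $T$, beginning with a record. Its \emph{decoding} is $i_0u_0i_1u_1\dots$, where $i_k$ is the label returned by the $k$-th record and $u_k$ is the input value in the step after it.

\subsection{Matching a QBA}

\begin{theorem}\label{thm:compare}
Let $\Xst=\emptyset$, let $\Qq$ be as in Def.~\ref{def:qba}, and let $\delta>0$. There are a threshold sensor, an experiment of duration less than $\min\{\delta,T\}$, a finite set $V$ containing all input symbols of the protocol, and
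\[
l\le2C\log_2N
\]
such that the following holds.
\begin{compactenum}[(i)]
\item The decoding of every signal in $\Bl$ that follows the protocol is a run of $\Qq$.
\item Along every solution that follows the protocol, the state is within $\delta$ of $P_{i_k}$ during the $k$-th experiment.
\end{compactenum}
Here $|V|\le2|U|$. For an undisturbed plant and a larger finite set $V$, one can take $l\le2(\log_2N+\log_2\log_2N+C)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

Part (i) covers the spurious signals of the abstraction as well as those of the plant. Whatever can be certified on the QBA can therefore be certified on the binary SA$l$CA.

\begin{corollary}\label{cor:control}
Given the premises of Thm.~\ref{thm:compare}, suppose that a controller keeps all runs of $\Qq$ in a set $\Omega$. Then a controller that reads only the threshold sensor keeps the decodings of all its closed-loop signals in $\Bl$ within $\Omega$. If the first controller is static, the second is a function of the state of $\Ql$ and the current output.
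\end{corollary}

\begin{proof}
Follow the protocol and let the given controller choose $u_k$ from $i_0u_0\dots i_k$. By Thm.~\ref{thm:compare}(i), the decoding is a closed-loop run of $\Qq$. In the proof of that theorem, $l$ is twice the length of the experiment. The last $l$ symbols thus contain the current record and the symbol before it. That symbol is recognizable, because it is $\diamond$ or has dwell time $T$. This gives the second claim.
\end{proof}

The machine $\Ql$ has at most $(4|U|+1)^l$ states when $|V|\le2|U|$. For a fixed plant this is polynomial in $N$. For \eqref{eq:example} with $\rho<1$, a grid QBA of mesh $\varepsilon$ is thus matched by a binary SA$l$CA of size polynomial in $1/\varepsilon$.

\subsection{Data Rates}

The leading term in \eqref{eq:len2} permits an exact comparison with encoders that have memory. Let the plant be undisturbed, with Lipschitz vector fields, and let $G\supset X$ be open. Following \cite{CK}, we measure information by counting input signals. As in \cite{NEMM}, the state has to return to the interior of its initial set.

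\begin{definition}
A \emph{confining family} assigns an input signal $\mu_x$ to each $x\in X$, such that all resulting solutions stay in $G$ and there are arbitrarily large times at which all of them lie in the interior of $X$. Its \emph{rate} is
\[
\limsup_{t\to\infty}\frac1t\log_2\bigl|\{\mu_x|_{[0,t]}:x\in X\}\bigr|.
\]
The infimum of these rates is denoted by $R^*$.
\end{definition}

A controller cannot produce more input signals than it can receive messages. Hence $R^*$ bounds from below the bit rate of every encoder for this task, even one that measures the exact state and has unlimited memory.

\begin{theorem}\label{thm:rate}
Let the plant be undisturbed and Lipschitz, and let $\Xst=\emptyset$. For every $R>R^*$ there are a threshold sensor and a controller that generates a confining family while reading this sensor at most $Rt+O(1)$ times up to time $t$. The controller chooses the sampling instants. For $R<R^*$ no binary sensor allows this.
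\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\subsection{Comments on Scope and Future Research}

The results fix the alphabet of the sensor but leave its geometry to the designer. The polynomial $g$ depends on the plant and on the cover. Nothing is claimed for a sensor map given in advance, which is the case compared in \cite{STR}.

Continuous time is also essential to the proofs. In Thm.~\ref{thm:main}(i) the sampling interval has order $\theta/\log N$, and in Thm.~\ref{thm:rate} the samples arrive in bursts. We do not treat a prescribed sampling period, or specifications that forbid the probing inputs.

Finally, the constant $C$ from our proof is very large, at least doubly exponential in $n$. Its best value is open. We also do not know whether disturbances necessarily raise the coefficient of $\log_2N$ above one.

\section{Conclusion}

For continuous-time plants with a designed sensor and fast switching and sampling, memory can replace sensor resolution exactly when there are finitely many stall points. Without stall points, a single threshold sensor suffices, and an SA$l$CA with logarithmic memory matches any given QBA with closed cells. If the plant is also undisturbed and Lipschitz, restricting the encoder to one static bit does not increase the infimal average data rate for confinement.

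\appendices
\section{Proofs}

\subsection{Sweeps}

Fix inputs $u_1,\dots,u_m$, not necessarily distinct, and an integer $\lambda\ge2$. For an integer $q\ge1$ and a duration $s>0$, put
\begin{equation}\label{eq:sweep}
K=q(2\lambda+3)+1,\qquad s_1=s,\qquad s_{j+1}=\frac{s_j}{K(2\lambda+1)},\qquad w_j=\lambda(2\lambda+3)s_{j+1}.
\end{equation}
A \emph{block of level $m+1$}, also called a \emph{pause}, is a time interval of length $s_{m+1}$ with arbitrary input. A \emph{block of level $j\le m$} repeats the following $K$ times: apply $u_j$ for the time $2\lambda s_{j+1}$, then execute a block of level $j+1$. These $K$ blocks are its \emph{children}. A block of level $j$ has duration $s_j$.

A \emph{$q$-sweep} of duration $s$ is a block of level one. Its \emph{widths} $w_j$ satisfy $w_m\le w_j\le s$.

\begin{lemma}\label{lem:sweep}
Consider a solution during a block of level $j\le m$. Let $\varphi$ be a linear functional of norm at most $\lambda$, such that $\frac{d}{dt}\varphi(x(t))\ge1$ at almost all times in the block at which $u_j$ is applied. Then for every $\alpha\in\Rb$ there is a child throughout which
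\[
\varphi(x(t))/w_j\in[\alpha,\alpha+1]+q\Zb.
\]
\end{lemma}

\begin{proof}
Put $d=\lambda s_{j+1}$. During a child, $\varphi$ stays within $d$ of its starting value. During the following application of $u_j$, it increases by at least $2d$ and at most $2\lambda d$. The starting values of consecutive children therefore increase by amounts in $[d,(2\lambda+1)d]$. Their total increase is at least $(K-1)d=qw_j$.

The interval $[\alpha w_j+d,(\alpha+1)w_j-d]$ has length $(2\lambda+1)d$. The starting values traverse a full period $qw_j$ and cannot jump over a translate of this interval. So one of them lies in the interval modulo $qw_j$, and its child has the required property.
\end{proof}

We will apply Lem.~\ref{lem:sweep} by descending from level one to a pause, choosing one child at each level. The pause inherits the properties of all chosen children.

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

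\subsubsection{Centers and levels}
For $x\in X$, choose $u$ with $0\notin F(x,u)$. By convexity, some unit vector has positive inner product with all of $F(x,u)$. Continuity and compactness now give an integer $\lambda\ge2$, a radius $r_0>0$ and finitely many pairs $(u,p)$, say $M$, with $|p|=1$, such that for each $x\in X$ one of them satisfies
\begin{equation}\label{eq:chart}
\langle p,v\rangle\ge1/\lambda\qquad\text{for all } z\in B(x,r_0),\ v\in F(z,u).
\end{equation}
These data do not depend on the cover.

Let $\theta$ be so small that $5\theta\le r_0$ and each ball $B(x,5\theta)$ with $x\in X$ lies in a set of the cover. Choose a maximal subset of $X$ with pairwise distances greater than $\theta$, and call its elements \emph{centers}. Every point of $X$ is within $\theta$ of a center. Give each center $c$ a label $i(c)$ with $B(c,5\theta)\subset A_{i(c)}$ and a pair $(u,p)$ satisfying \eqref{eq:chart} at $c$.

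By a volume count, at most $17^n$ centers lie within $8\theta$ of a given center, including itself. We can therefore color the centers greedily with $17^n$ colors so that distinct centers of equal color are more than $8\theta$ apart. Number the combinations of a color and a pair by $j=1,\dots,m$, where $m=17^nM$, and write $(u_j,p_j)$ for the pair in combination $j$. Each center thus has a \emph{level} $j(c)$. Distinct centers of equal level are more than $8\theta$ apart.

For $j=j(c)$, let $\gamma_c$ be the minimum of $\langle p_j,v\rangle$ over $z\in B(c,5\theta)$ and $v\in F(z,u_j)$. Put $\varphi_c=\langle p_j,\cdot\rangle/\gamma_c$. This functional has norm at most $\lambda$, and
\begin{equation}\label{eq:speed}
1\le\tfrac{d}{dt}\varphi_c(x(t))\le\lambda\qquad\text{in } B(c,5\theta)\text{ under the input } u_{j(c)}.
\end{equation}

\subsubsection{Zones}
The experiment executes a $4$-sweep of duration $\theta$, called the \emph{outer sweep}. Let $\bar w_j$ be its widths and $\sigma$ the duration of its pauses. By \eqref{eq:sweep}, $7\sigma\le\bar w_j/\lambda\le\theta$. Define
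\begin{align*}
\Sigma_c&=\{x\in B(c,2\theta):\varphi_c(x)/\bar w_{j(c)}\in[0,1]+4\Zb\},\\
Z_c&=\{x\in\Sigma_c:\operatorname{dist}(x,\Sigma_{c'})\ge7\sigma\text{ for all centers } c'\ne c\}.
\end{align*}
The \emph{zones} $Z_c$ are compact and pairwise at least $7\sigma$ apart. Write $d_c(x)=\operatorname{dist}(x,Z_c)$. The distance to an empty set is infinite.

\begin{lemma}\label{lem:zones}
For every solution during the outer sweep, the following holds.
\begin{compactenum}[(a)]
\item There is a pause during which the state meets no zone.
\item If $x(0)\in X$, there are a center $c\in B(x(0),\theta)$ and a pause throughout which the state lies in $Z_c$.
\end{compactenum}
\end{lemma}

\begin{proof}
The solution stays in $B(x(0),\theta)$. Call a center \emph{near} if it lies in $B(x(0),4\theta)$. If $c'$ is not near, the solution is more than $\theta\ge7\sigma$ away from $\Sigma_{c'}$.

Each level $j$ has at most one near center $c'$. For this center the solution stays in $B(c',5\theta)$, so Lem.~\ref{lem:sweep} applies to $\varphi_{c'}$. At level $j$, choose a child in which $\varphi_{c'}/\bar w_j\in[2,3]+4\Zb$. There the state is at least $\bar w_j/\lambda\ge7\sigma$ away from $\Sigma_{c'}$. At levels without a near center, choose any child. This descent proves (a).

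For (b), take a center $c\in B(x(0),\theta)$. The solution stays in $B(c,2\theta)$. Descend as before, but use $[0,1]$ in place of $[2,3]$ at level $j(c)$.
\end{proof}

\subsubsection{The sensor}
Put
\[
a=5\lambda+1,\qquad b=\lambda(a+2)+1,\qquad q=(\lambda+1)(b+5),\qquad L=\lceil\log_2N+\log_2\log_2N\rceil+2.
\]
Then $L\le4\log_2N$ and $2^L/L\ge N$. We can therefore choose $L$-periodic sequences $\beta_1,\dots,\beta_N:\Zb\to\{0,1\}$, none of which is a shift of another. Any $L$ consecutive terms of $\beta_i$ determine $i$.

The \emph{inner sweep} is a $q$-sweep of duration $s=\sigma/((L+6)q)$. Let $w_j$ be its widths and $\tau$ the duration of its pauses. Put $\psi_c=\varphi_c/w_{j(c)}$. The bar code of label $i$ and the long bars are
\[
D_i=([0,1]+q\Zb)\cup\bigcup_{k:\,\beta_i(k)=1}[kq+b,\,kq+b+3],\qquad E=[0,a]+q\Zb.
\]
Write $D_i^+=D_i+(-1,1)$ and $E^+=E+(-1,1)$. Both are contained in the union of the \emph{frames} $(kq-1,\,kq+b+4)$, $k\in\Zb$. Define
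\begin{align*}
S&=\bigcup_c\Bigl(\{d_c\le2\sigma,\ \psi_c\in D_{i(c)}\}\cup\{d_c=0,\ \psi_c\in E\}\Bigr),\\
O&=\bigcup_c\Bigl(\{d_c<3\sigma,\ \psi_c\in D_{i(c)}^+\}\cup\{d_c<\sigma,\ \psi_c\in E^+\}\Bigr).
\end{align*}
The set $S$ is compact, $O$ is open and bounded, and $S\subset O$. We use only that
\begin{equation}\label{eq:sensor}
h=1\text{ on } S\qquad\text{and}\qquad h=0\text{ outside } O.
\end{equation}

A threshold sensor with this property exists. Let $O\subset B(0,r)$, and take a continuous function equal to $1$ on $S$ and to $-1$ outside $O$. Approximate it within $1/4$ on $B(0,3r)$ by a polynomial $g_1$. For large $k$, the polynomial $g(x)=g_1(x)-(|x|/2r)^{2k}$ is at least $1/2$ on $S$ and at most $-1/2$ on $\Rb^n\setminus O$.

\subsubsection{The reading routine}
In each pause of the outer sweep, the experiment performs three stages.
\begin{compactenum}[(S1)]
\item Execute the inner sweep and take one sample at the start of each of its pauses. Level $j$ \emph{responds} if every block of level $j$ has a child all of whose samples are $1$. If no level responds, give up. Otherwise let $j$ be the least responding level.
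\item Apply $u_j$ for the time $2qw_j$, sampling at intervals $w_j/\lambda$. Give up unless $a$ consecutive samples are $1$.
\item Continue in the same way for the time $(L+3)qw_j$. Split the ones of this stage into groups, starting a new group whenever two successive ones are more than $\lambda(b+5)$ sampling intervals apart. Discard the first and the last group. A group gets the bit $1$ if its first and last samples are at least $b-1$ intervals apart, and the bit $0$ otherwise. Report $i$ if the first $L$ bits are consecutive terms of $\beta_i$.
\end{compactenum}
The stages take at most the time $s(1+(L+5)q)<\sigma$. An arbitrary fixed input fills the rest of the outer pause.

\begin{lemma}\label{lem:read}
Let \eqref{eq:sensor} hold. For every solution and every pause of the outer sweep, the following holds.
\begin{compactenum}[(a)]
\item Not all samples in (S1) are $1$.
\item If (S3) is reached, it reports $i(c)$ for a center $c$ with $d_c\le2\sigma$ throughout the pause.
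\item If the state lies in $Z_c$ throughout the pause, then $i(c)$ is reported.
\end{compactenum}
\end{lemma}

\begin{proof}
The state moves by at most $\sigma$ during the pause, and zones are at least $7\sigma$ apart. So the state meets $\{d_c<3\sigma\}$ for at most one center $c$. If there is none, all samples are $0$ and the claims hold. Otherwise fix this center. The state stays within $2\theta+4\sigma\le5\theta$ of $c$, so \eqref{eq:speed} applies. Moreover, a sample can be $1$ only if $\psi_c$ lies in a frame.

\emph{Stage (S1).} By Lem.~\ref{lem:sweep}, every block of level $j(c)$ has a child in which $\psi_c\in[b+4,b+5]+q\Zb$. This set misses all frames, so the samples of that child are $0$. This proves (a).

Suppose that a level $j\ne j(c)$ responds. Descend through the inner sweep, choosing a child with only zeros at level $j(c)$ and a child with only ones at level $j$. The final sample is both $0$ and $1$, which is impossible. Hence only $j(c)$ can respond. If the state stays in $Z_c$, level $j(c)$ does respond, by Lem.~\ref{lem:sweep} with $\alpha=0$.

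\emph{Stage (S2).} The input is now $u_{j(c)}$. By \eqref{eq:speed}, $\psi_c$ increases by an amount in $[1/\lambda,1]$ between samples. It traverses a range of length at least $2q$, which includes a whole component of $E$. That component contains at least $a$ consecutive samples. If the state stays in $Z_c$, they are all $1$ and the stage is passed.

Conversely, suppose that $a$ consecutive samples are $1$ and that $d_c\ge\sigma$ at all of them. Their values of $\psi_c$ then lie in $D_{i(c)}^+$. The components of this set are open intervals of length at most $5$, separated by gaps longer than $1$. All $a$ values therefore lie in one component. But they span a length of at least $(a-1)/\lambda=5$, a contradiction. So passing (S2) implies $d_c<\sigma$ at some instant, and hence $d_c\le2\sigma$ throughout the pause.

\emph{Stage (S3).} A sample is now $1$ if $\psi_c\in D_{i(c)}$, and $0$ if $\psi_c\notin D_{i(c)}^+\cup E^+$. In particular, every traversed interval $[kq,kq+1]$ contains a sample $1$. Two ones in the same frame are fewer than $\lambda(b+5)$ intervals apart. Ones in different frames are more than $q-(b+5)=\lambda(b+5)$ intervals apart. The groups thus correspond to consecutive frames. There are at least $L+2$ of them, and all but the first and last belong to completely traversed frames.

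Consider such a frame $k$. If $\beta_{i(c)}(k)=0$, its ones lie in $kq+(-1,a+1)$ and are fewer than $\lambda(a+2)=b-1$ intervals apart. If $\beta_{i(c)}(k)=1$, it has a one in $kq+[0,1]$ and another in $kq+[b,b+3]$. These are at least $b-1$ intervals apart. All bits are therefore decoded correctly, and $i(c)$ is reported. This proves (b) and (c).
\end{proof}

\subsubsection{Proof of (i)}
The experiment returns the first reported label, or $0$ if there is none. Suppose that a label is reported. By Lem.~\ref{lem:read}(b), it equals $i(c)$ for a center $c$ such that the whole solution stays within $3\theta+2\sigma\le5\theta$ of $c$. Every reported label is therefore correct, and the experiment is sound. By Lem.~\ref{lem:zones}(b) and Lem.~\ref{lem:read}(c), it resolves the cover.

All switching and sampling instants are integer multiples of $\tau$. The experiment can thus be run with the single dwell time $\tau$, ignoring the extra samples. By \eqref{eq:sweep}, the ratios $\theta/\sigma$ and $s/\tau$ depend only on $\lambda$ and $m$. Its length
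\[
\frac\theta\tau=\frac\theta\sigma\cdot(L+6)q\cdot\frac s\tau
\]
therefore satisfies \eqref{eq:len1}.

\subsubsection{Proof of (ii)}
Let the plant be undisturbed. Its vector fields are uniformly continuous near $X$. For sufficiently small $\theta$, the upper bound in \eqref{eq:speed} therefore improves to $1+1/(Lq)$.

Replace (S3) by the following. Keep applying $u_j$ and sampling until a one appears more than $\lambda(b+5)$ intervals after the preceding one. By the proof of Lem.~\ref{lem:read}, this is the first one of a new frame $k_0$. It occurs within $2q\lambda$ samples, at a time $t_0$ with $\psi_c\in k_0q+(-1,1]$. From then on, sample only at the times
\[
t_0+(b+1+kq)w_j,\qquad k=0,\dots,L-1.
\]
Since $b+1+kq\le Lq$, the improved bound gives $\psi_c\in(k_0+k)q+[b,b+3]$ at these times. The samples are therefore $\beta_{i(c)}(k_0+k)$, and they determine $i(c)$. The new stage lasts at most $(L+2)qw_j$, so it fits into the pause.

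Skip the routine in all pauses after the first report. The $L$ code samples are then taken at most once. The number of all other switches and samples depends only on $\lambda$ and $m$. This gives \eqref{eq:len2}.\hfill$\square$

\subsection{Proof of Thm.~\ref{thm:symbols}}\label{app:symbols}

(i)$\Rightarrow$(ii). With one symbol, an experiment always returns the same label. It cannot resolve a cover in which no set contains $X$. So $k\ge2$. Suppose there are $k+1$ stall points, and choose a cover in which no set contains two of them. For any sensor with $k$ symbols, two of these points have the same output. The constant solutions at these points exist under every input and produce the same record. One of them receives an incorrect label.

(ii)$\Rightarrow$(i). By Thm.~\ref{thm:main} we may assume $\Xst=\{z_1,\dots,z_r\}$ with $r\ge1$. If $r=1$, omit everything below that concerns $z_2$.

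Given a cover, choose $\varepsilon>0$ and labels $i_1,\dots,i_r$ such that the balls $B(z_\eta,4\varepsilon)$ are pairwise disjoint, $B(z_\eta,4\varepsilon)\subset A_{i_\eta}$, and
\[
X'=\{x\in X:|x-z_\eta|\ge\varepsilon\text{ for all }\eta\}
\]
is nonempty. The set $X'$ is compact and has no stall point. Carry out the construction for Thm.~\ref{thm:main}(i) on $X'$ with $5\theta\le\varepsilon$. In doing so, give the label $i_2$ to all centers in $B(z_2,3\varepsilon)$. Let $h$ be the resulting sensor.

Define $h'$ to be $1$ on the part of $B(z_2,2\varepsilon)$ outside the zones. For $\eta\ge3$, let it be the new symbol $\eta-1$ on $B(z_\eta,\varepsilon)$. Elsewhere let $h'=h$. This uses at most $\max\{2,r\}$ symbols. Run the same experiment, treating new symbols as $0$, and return a label by the first applicable rule:
\begin{compactenum}[1)]
\item Return $i_\eta$ if a new symbol $\eta-1$ was read.
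\item Return $i_2$ if it was reported, or if all samples of some inner sweep were $1$.
\item Return the first reported label, if there is one.
\item Return $i_1$.
\end{compactenum}

Let $x(0)\in X$. Rule 1 is correct because the state moves by at most $\theta$. Suppose that no new symbol is read. The first step reads $h'(x(0))$, so $x(0)\notin B(z_\eta,\varepsilon)$ for $\eta\ge3$.

If the solution meets $B(z_2,2\varepsilon)$, then $i_2$ is correct, and we show that rule 2 applies. If $|x(0)-z_2|<\varepsilon$, the solution stays in $B(z_2,2\varepsilon)$. Lem.~\ref{lem:zones}(a) then gives an inner sweep with only ones. Otherwise $x(0)\in X'$. Lem.~\ref{lem:zones}(b) gives a pause spent in a zone $Z_c$ with $c\in B(z_2,3\varepsilon)$. In that pause the samples agree with $h$, so $i(c)=i_2$ is reported.

If the solution misses $B(z_2,2\varepsilon)$, all samples agree with $h$. By Lem.~\ref{lem:read}, no inner sweep has only ones, and every reported label is correct. If none is reported, then $x(0)\notin X'$. Hence $|x(0)-z_1|<\varepsilon$ and $i_1$ is correct.\hfill$\square$

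\subsection{Proof of Thm.~\ref{thm:compare}}\label{app:compare}

For $i=0,\dots,N$, let $A_i$ be the open $\delta$-neighborhood of $P_i$. After decreasing $\delta$, we may assume that $\delta<T$ and that the following holds.
\begin{compactenum}[(a)]
\item If $A_i$ meets $X_0$, then $i$ is initial.
\item If a solution under $u$ leads from $A_i$ to $A_j$ in time $T$, then $(i,u,j)$ is a transition.
\end{compactenum}
Claim (a) follows from compactness of $X_0$. For (b), note that $(0,u,0)$ is always a transition, since velocities are bounded. For any other triple, one of the two cells is compact. Suppose solutions from $A_i$ to $A_j$ exist for a sequence of $\delta$ tending to zero. They are uniformly bounded and $1$-Lipschitz, so a subsequence converges uniformly to a solution from $P_i$ to $P_j$. As there are finitely many triples, (b) holds for small $\delta$.

Apply Thm.~\ref{thm:main} to $A_1,\dots,A_N$ with $\theta<\delta$. If the experiment returns $i\ge1$, the solution stays in $A_i$ by soundness. If it returns $0$, the solution started outside $X$ and thus stays in $A_0$. This proves (ii).

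Let $V$ consist of the input symbols of the experiment and the pairs $(u,T)$, and put $l=2\nu$. The bounds on $l$ and $|V|$ follow from Thm.~\ref{thm:main}.

Consider a signal in $\Bl$ that follows the protocol. Two successive records and the step between them have total length at most $l+1$. They lie in one domino, so a single solution generates them. This solution is in $A_{i_k}$ when $u_k$ is switched on and in $A_{i_{k+1}}$ after the time $T$. By (b), $(i_k,u_k,i_{k+1})$ is a transition.

The first record lies in one domino together with the preceding $\diamond$. It is therefore generated by a solution starting in $X_0$. By (a), $i_0$ is initial. This proves (i).\hfill$\square$

\subsection{Proof of Thm.~\ref{thm:rate}}\label{app:rate}

A controller that reads at most $Rt+O(1)$ bits up to time $t$ generates at most $2^{Rt+O(1)}$ input signals on $[0,t]$. This proves the claim for $R<R^*$.

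Let $R^*<R'<R$, and take a confining family of rate less than $R'$. There are arbitrarily large $T$ such that all its solutions lie in the interior of $X$ at time $T$, and it uses at most $N=\lfloor2^{R'T}\rfloor$ signals on $[0,T]$. List these as $\mu_1,\dots,\mu_N$, with repetitions if necessary.

Let $A_i$ be the set of states from which $\mu_i$ keeps the solution in $G$ on $[0,T]$ and ends in the interior of $X$. These sets cover $X$ and lie in $G$. They are open, by continuous dependence on the initial state. Thm.~\ref{thm:main}(ii) gives a threshold sensor and a resolving experiment of length
\[
\nu\le R'T+\log_2(R'T)+C.
\]
Since $C$ does not depend on the cover, we can choose $T$ so large that $\nu\le RT$.

The controller repeatedly runs the experiment and then applies $\mu_i$ for the returned label $i$, without sampling. During the experiment the state stays in $A_i\subset G$. The signal $\mu_i$ keeps it in $G$ and returns it to the interior of $X$. Each round lasts $\theta+T$ and uses at most $RT$ samples. The resulting family is confining and meets the stated bound.\hfill$\square$

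\end{document}
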